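# Stability of the minimax criterion in stochastic programs with mixed-integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage stochastic programs with mixed-integer recourse in which the expected cost is evaluated under the least favorable member of a set of distributions. Integer recourse destroys the continuity on which stability estimates for such problems are usually based. We prove estimates that do not need it. We assume that the first-stage set in $\mathbb R^n$ and the support in $\mathbb R^N$ are finite unions of polytopes, that the recourse matrix is fixed and rational, and that the second-stage value is finite. The set of distributions must satisfy a regularity condition, which holds for Wasserstein balls of positive radius and for Lipschitz moment conditions under a Slater condition. It may then be perturbed arbitrarily within the support. With a fixed technology matrix, the optimal value changes at most linearly in the Hausdorff distance induced by the Prokhorov metric. With a random technology matrix, it obeys a Hölder estimate with exponent $\frac1{16}(48N)^{-n}$, and no exponent above $N^{-n}$ is valid in general. Error bounds for approximations by finitely many scenarios follow.

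*Keywords:* Stochastic Programming; Distributionally Robust Optimization; Mixed-Integer Recourse; Stability.

## 1 Introduction

Decisions must often be taken when neither the data nor their distribution is known exactly. Let the uncertain parameter $\xi$ range over a set $\Xi\subseteq\mathbb R^N$, and let $\mathcal P(\Xi)$ be the set of Borel probability measures on $\Xi$. A first-stage decision $x\in X\subseteq\mathbb R^n$ is followed, once $\xi$ is observed, by a recourse action of cost

$$\Phi(x,\xi):=\inf\{q(\xi)y \mid Wy\ge h(\xi)+T(\xi)x,\ y\in\mathbb Z_+^{n'}\times\mathbb R_+^{n''}\},\tag{1.1}$$

where $q$, $h$ and $T$ are affine in $\xi$. The expected total cost under $\mu$ is $\mathcal Q(x,\mu):=cx+\int\Phi(x,\xi)\,\mu(d\xi)$. If $\mu$ is known only to belong to a set $\mathcal A\subseteq\mathcal P(\Xi)$, the minimax criterion leads to

$$MMP(\mathcal A)\qquad \varphi(\mathcal A):=\min_{x\in X}\Big\{f_{\mathcal A}(x):=\sup_{\mu\in\mathcal A}\mathcal Q(x,\mu)\Big\}.\tag{1.2}$$

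In computations, $\mathcal A$ is replaced by a simpler set $\mathcal B$, typically one whose members are carried by a fixed finite set of scenarios. Riis and Andersen [18, Propositions 2.1–2.3] proved convergence of such approximations when $\mathcal Q$ is jointly continuous. For $\mathcal B$ near $\mathcal A$ they also obtained a localized form of the estimate

$$|\varphi(\mathcal A)-\varphi(\mathcal B)|\le L\,D_H(\mathcal A,\mathcal B)^p,\tag{1.3}$$

where $D_H$ is the Hausdorff distance induced by a distance $D$ between measures. Their hypothesis is that $|\mathcal Q(x,\mu)-\mathcal Q(x,\nu)|\le L\,D(\mu,\nu)^p$ for all $x$ and all nearby $\mu,\nu$. For the topology of weak convergence, both hypotheses fail already for $\Phi=\lceil\xi\rceil$ and point masses. These results therefore do not in general cover the discretization underlying the integer recourse algorithm in [18, Section 4].

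The theory has since been developed by Sun and Xu [26], Zhang, Xu and Zhang [28], and Pichler and Xu [17]. Closest to our purpose are Liu, Pichler and Xu [12] and Liu, Yuan and Zhang [13], who bound the Wasserstein distance between a moment set and its discretization. Such bounds pass to the optimal value when the integrand is Lipschitz.

For mixed-integer recourse and a single distribution, Schultz [24] and Römisch and Vigerske [21] give quantitative results in distances of discrepancy type. Claus, Krätschmer and Schultz [5] prove weak continuity when the discontinuities have probability zero. Van Beesten, Romeijnders and Morton [2] treat simple integer recourse by restricting the admissible distributions. Tian and Royset [27] stabilize problems with discontinuous integrands by modifying the problem, and obtain rates for chance constraints. General convergence theories for min-sup problems are given by Royset and Wets [22, 23].

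A small example shows the difficulty that remains. Let $X=\Xi=[0,1]$ and $\mathcal A=\mathcal P(\Xi)$, and let the total cost be $-x+2\cdot\mathbf 1\{0<\xi<x\}$. This is an integer recourse model (see Proposition 4.2). Let $\mathcal B$ consist of the measures on the uniform grid of mesh $\beta$. Then $f_{\mathcal A}(\beta)-f_{\mathcal B}(\beta)=2$, however fine the grid. Thus no argument based on uniform closeness of the objective functions applies, and this includes bounds in discrepancy or total variation. Nevertheless $\varphi(\mathcal A)-\varphi(\mathcal B)=\beta$.

We show that this behavior of the optimal value is general. Assume that $W$ is rational, that $X$ and $\Xi$ are compact, and that $\Phi$ is finite on $X\times\Xi$. Let $\mathcal A$ be regular in the sense of Section 2, and let $D$ be the Prokhorov metric. Then (1.3) holds for every $\mathcal B\subseteq\mathcal P(\Xi)$ near $\mathcal A$, with the following exponents.

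| Sets $X$ and $\Xi$ | Matrix $T$ | Exponent in (1.3) | Sharpness |
|---|---|---|---|
| finite unions of polytopes | fixed | $p=1$ | best possible |
| finite unions of polytopes | random | $p=\frac1{16}(48N)^{-n}$ | false in general for $p>N^{-1}(N+1)^{1-n}$ |
| semialgebraic | fixed or random | some $p>0$ | no exponent depends on $n,N$ alone |

The first two exponents do not depend on the size of the second-stage problem. No density or continuity assumption is made. To our knowledge these are the first estimates of the form (1.3) for general mixed-integer recourse in a metric for weak convergence without such assumptions. The method is to compare $f_{\mathcal B}$ at $x$ with $f_{\mathcal A}$ at a nearby point $\hat x$. Unlike the results of [18], ours use the recourse structure and require a compact support.

Section 2 reduces stability to a geometric property of the constraints. Sections 3 and 4 establish this property for fixed and random technology matrices, respectively, and examine sharpness. Section 5 concludes.

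## 2 Stability

Throughout, $n,N\ge1$, $|\cdot|$ is the Euclidean norm, and sets of measures called $\mathcal A$ or $\mathcal B$ are non-empty subsets of $\mathcal P(\Xi)$. We use two standing assumptions.

**(A1)** The sets $X$ and $\Xi$ are non-empty and compact.

**(A2)** The matrix $W$ is rational, and $\Phi$ is finite on $X\times\Xi$.

By Strassen's theorem [25], the Prokhorov distance $D(\mu,\nu)$ is the infimum of the $\delta>0$ for which some coupling $\xi\sim\mu$, $\eta\sim\nu$ satisfies $\mathbb P(|\xi-\eta|>\delta)\le\delta$. It metrizes weak convergence. The total variation distance $d_{TV}(\mu,\nu)$ is the minimum of $\mathbb P(\xi\ne\eta)$ over couplings, so $D\le d_{TV}$. Distances to sets are infima, and

$$D_H(\mathcal A,\mathcal B):=\max\Big\{\sup_{\mu\in\mathcal A}D(\mu,\mathcal B),\ \sup_{\nu\in\mathcal B}D(\nu,\mathcal A)\Big\}.$$

We call $\mathcal A$ *regular*, with constant $\kappa>0$, if

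$$d_{TV}(\nu,\mathcal A)\le\kappa\,D(\nu,\mathcal A)\qquad\text{for all }\nu\in\mathcal P(\Xi).\tag{2.1}$$

This condition does not involve the cost. It is verified for standard sets in Proposition 2.2.

As in [18], we include local solutions. For an open set $V$ meeting $X$, let $\varphi_V(\mathcal A)$ and $\Psi_V(\mathcal A)$ be the minimum and the set of minimizers of $f_{\mathcal A}$ on $X\cap\operatorname{cl}V$. The latter is a complete local minimizing (CLM) set with respect to $V$ if it is contained in $V$ (Robinson [19]). The choice $V=\mathbb R^n$ gives the global problem.

We first put the classical structure of mixed-integer value functions (Meyer [14], Blair and Jeroslow [3]) in a convenient form.

**Lemma 2.1.** *Assume (A1)–(A2). There are a constant $\ell\ge1$ and functions $a_1,\dots,a_J$ of $(x,\xi)$, affine in each argument separately and $\ell$-Lipschitz in each argument on $X\times\Xi$, with the following property. If $(\hat x,\xi),(x,\eta)\in X\times\Xi$ and*

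$$a_j(\hat x,\xi)>0\ \Longrightarrow\ a_j(x,\eta)>0\qquad(j=1,\dots,J),$$

*then*

$$\Phi(\hat x,\xi)\le\Phi(x,\eta)+\ell\,(|\hat x-x|+|\xi-\eta|).\tag{2.2}$$

*If $T$ is fixed, the $a_j$ are jointly affine. Moreover, $\Phi$ is bounded and lower semicontinuous on $X\times\Xi$.*

*Proof.* The cone $\{y\ge0\mid Wy\ge0\}$ has finitely many integral generators $r_i$. Finiteness of $\Phi$ implies $q(\xi)r_i\ge0$ on $\Xi$. A feasible point of (1.1) can be written $y=v+\sum\lambda_ir_i$, where $\lambda_i\ge0$ and $v$ is a convex combination of vertices of the linear relaxation. These vertices are bounded uniformly on $X\times\Xi$. The point $y-\sum\lfloor\lambda_i\rfloor r_i$ is feasible and costs no more than $y$. Hence there is an $R$ such that (1.1) always has an optimal solution with $|y|\le R$. In particular, $\Phi$ is bounded.

Split $y=(z,u)$ and $W=(W',W'')$ into integer and continuous parts. Let the $a_j$ be the functions

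$$\pi\,\big(h(\xi)+T(\xi)x-W'z\big),$$

where $z\in\mathbb Z_+^{n'}$, $|z|\le R$, and $\pi$ runs through a finite generating set of $\{\pi\ge0\mid\pi W''\le0\}$. By Farkas' lemma, $z$ can be completed to a feasible point exactly when all functions belonging to $z$ are non-positive.

Let $(z,u)$ be optimal at $(x,\eta)$ and of norm at most $R$. By hypothesis, the functions belonging to $z$ are also non-positive at $(\hat x,\xi)$. Recall Hoffman's theorem [8]: the distance to the solution set of a consistent linear system is at most a constant, depending only on the matrix, times the largest violation. It gives a point $(z,\hat u)$, feasible at $(\hat x,\xi)$, with $|\hat u-u|$ bounded by a constant times $|\hat x-x|+|\xi-\eta|$. Since $q$ is bounded and Lipschitz on $\Xi$, (2.2) follows.

Finally, the hypothesis of (2.2) holds for all $(x,\eta)$ near a given $(\hat x,\xi)$. This proves lower semicontinuity. □

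By Fatou's lemma every $f_{\mathcal A}$ is lower semicontinuous, so the minima above are attained.

Let $0<p\le1$. We say that the model has the *correction property with exponent $p$* if there is a constant $C$ such that the following holds for all sufficiently small $\delta>0$. For every $x\in X$ there are a point $\hat x\in X$ and a Borel map $\tau:\Xi\to\Xi$ such that, for all $\xi\in\Xi$ and all $j$,

$$|\hat x-x|\le C\delta^p,\qquad|\tau(\xi)-\xi|\le C\delta^p,\qquad a_j(\hat x,\xi)>0\ \Longrightarrow\ a_j(x,\tau(\xi))\ge\delta.\tag{2.3}$$

Thus the constraints that a scenario violates at $\hat x$ are violated at $x$, with a margin, by a nearby scenario. Sections 3 and 4 prove this property in all three cases of the table.

**Proposition 2.1.** *Assume (A1)–(A2) and the correction property with exponent $p$, and let $\mathcal A$ be regular. There are $L,\delta_0>0$, depending on $\mathcal A$ only through $\kappa$, such that the following holds whenever $D_H(\mathcal A,\mathcal B)<\delta\le\delta_0$.*

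*(a) For every $x\in X$ there is $\hat x\in X$ with $|\hat x-x|\le L\delta^p$ and*

$$f_{\mathcal A}(\hat x)-L\delta^p\le f_{\mathcal B}(x)\le f_{\mathcal A}(x)+L\delta.$$

*If $\Psi_V(\mathcal A)$ is a CLM set with respect to $V$, then, after decreasing $\delta_0$ depending on $\mathcal A$ and $V$, we also have:*

*(b) $|\varphi_V(\mathcal A)-\varphi_V(\mathcal B)|\le L\,D_H(\mathcal A,\mathcal B)^p$.*

*(c) The set $\Psi_V(\mathcal B)$ is a CLM set with respect to $V$. Each of its points is within distance $L\delta^p$ of a point $\hat x\in X\cap V$ with $f_{\mathcal A}(\hat x)\le\varphi_V(\mathcal A)+2L\delta^p$.*

*Proof.* Let $M=\sup\Phi-\inf\Phi$ on $X\times\Xi$, and take $\delta_0\le1$. By (2.1), every $\nu\in\mathcal B$ is within total variation distance $\kappa\delta$ of a member of $\mathcal A$. Hence $f_{\mathcal B}(x)\le f_{\mathcal A}(x)+M\kappa\delta$.

For the other inequality, apply (2.3) with $2\ell\delta$ in place of $\delta$, and put $r=C(2\ell\delta)^p$. Let $\mu\in\mathcal A$. Its image under $\tau$ is within Prokhorov distance $r$ of $\mu$. By (2.1), this image is within total variation distance $2\kappa r$ of some $\mu'\in\mathcal A$. Choose $\nu\in\mathcal B$ with $D(\mu',\nu)<\delta$. Gluing the couplings gives $\xi\sim\mu$, $\zeta\sim\mu'$ and $\eta\sim\nu$ with

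$$\mathbb P(\zeta\ne\tau(\xi))\le2\kappa r,\qquad\mathbb P(|\zeta-\eta|>\delta)\le\delta.$$

Outside these two events we have $|\eta-\tau(\xi)|\le\delta$. There $a_j(\hat x,\xi)>0$ implies $a_j(x,\eta)\ge2\ell\delta-\ell\delta>0$, so (2.2) applies. Taking expectations,

$$\mathcal Q(\hat x,\mu)\le\mathcal Q(x,\nu)+|c|r+\ell(2r+\delta)+M(2\kappa r+\delta).$$

We have $\mathcal Q(x,\nu)\le f_{\mathcal B}(x)$, and $\hat x$ does not depend on $\mu$. Taking the supremum over $\mu$ proves (a).

By (a), $\varphi_V(\mathcal B)\le\varphi_V(\mathcal A)+L\delta$. For $x\in\Psi_V(\mathcal B)$ we therefore have

$$f_{\mathcal A}(\hat x)\le\varphi_V(\mathcal B)+L\delta^p\le\varphi_V(\mathcal A)+2L\delta^p.\tag{2.4}$$

We claim that $x,\hat x\in V$ if $\delta_0$ is small enough. Otherwise there are counterexamples $x_k,\hat x_k$ with $\delta_k\to0$. Along a subsequence, both converge to the same $\bar x\in X\cap\operatorname{cl}V$. By (2.4) and lower semicontinuity, $\bar x\in\Psi_V(\mathcal A)\subseteq V$. As $V$ is open, this is a contradiction.

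The claim and (2.4) prove (c). They also give $\varphi_V(\mathcal A)\le f_{\mathcal A}(\hat x)\le\varphi_V(\mathcal B)+L\delta^p$. Letting $\delta$ decrease to $D_H(\mathcal A,\mathcal B)$ proves (b). □

Next we verify regularity. Error bounds of this kind, and the resulting distance between a moment set and its discretization, are known [12, 13, 26, 28]. We include the short mixing argument for the metric used here.

**Proposition 2.2.** *Assume (A1).*

*(a) Let $g:\Xi\to\mathbb R^k$ be Lipschitz, and let $K\subseteq\mathbb R^k$ be a convex set meeting the relative interior of $Z:=\operatorname{conv}g(\Xi)$. Then $\mathcal A=\{\mu\in\mathcal P(\Xi)\mid\int g\,d\mu\in K\}$ is regular, with a constant $\kappa$ for which the following also holds. If $\Xi'\subseteq\Xi$ is finite and $\beta:=\max_{\xi\in\Xi}\operatorname{dist}(\xi,\Xi')$ is sufficiently small, then $\mathcal A':=\mathcal A\cap\mathcal P(\Xi')$ is non-empty and $D_H(\mathcal A,\mathcal A')\le(1+\kappa)\beta$.*

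*(b) Let $\Gamma:\mathcal P(\Xi)\to\mathbb R$ be convex and Lipschitz with respect to $D$, with $\Gamma(\mu_0)<0$ for some $\mu_0$. Then $\mathcal A=\{\mu\mid\Gamma(\mu)\le0\}$ is regular. This includes closed Wasserstein balls in $\mathcal P(\Xi)$ of any order $r\in[1,\infty)$ and positive radius.*

*Proof.* (a) Let $\ell_g>0$ be a Lipschitz constant of $g$. Choose $z_0\in K$ and $\rho>0$ such that $Z$ contains the ball of radius $2\rho$ about $z_0$ in its affine hull. Let $\Xi'$ be either $\Xi$ or a finite subset with $\ell_g\beta\le\rho$. Comparing support functions shows that $\operatorname{conv}g(\Xi')$ contains the corresponding ball of radius $\rho$.

For $\nu\in\mathcal P(\Xi')$ and $\mu\in\mathcal A$, put $v=\int g\,d\mu-\int g\,d\nu$. Coupling gives $|v|\le\ell_g(1+\operatorname{diam}\Xi)D(\mu,\nu)$. If $v=0$, then $\nu\in\mathcal A$. Otherwise choose $\sigma\in\mathcal P(\Xi')$ with $\int g\,d\sigma=z_0+\rho v/|v|$, and let $\lambda=|v|/(\rho+|v|)$. The measure $(1-\lambda)\nu+\lambda\sigma$ has moment vector $(1-\lambda)\int g\,d\mu+\lambda z_0\in K$. Therefore

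$$d_{TV}\big(\nu,\mathcal A\cap\mathcal P(\Xi')\big)\le\kappa D(\nu,\mathcal A),\qquad\kappa:=\ell_g(1+\operatorname{diam}\Xi)/\rho.$$

For $\Xi'=\Xi$ this is (2.1). For finite $\Xi'$, apply it to the image $\nu$ of $\mu\in\mathcal A$ under a nearest-point map, for which $D(\mu,\nu)\le\beta$.

(b) If $\Gamma(\nu)>0$, mixing $\nu$ with $\mu_0$, with weight $\Gamma(\nu)/(\Gamma(\nu)-\Gamma(\mu_0))$ on $\mu_0$, gives a member of $\mathcal A$. Since $\Gamma(\nu)$ is at most a constant times $D(\nu,\mathcal A)$, (2.1) follows.

For a ball of radius $\rho$, take $\Gamma=\mathcal W_r(\cdot,\mu_0)^r-\rho^r$. Mixing couplings shows that $\Gamma$ is convex. Gluing them shows that it is Lipschitz with constant $r(1+\operatorname{diam}\Xi)^r$. □

*Remark 2.1.* For inner approximations $\mathcal B\subseteq\mathcal A$, as in [18, Proposition 2.1], the Slater condition in (a) can often be removed by the standard device of facial reduction. Suppose that $\mathcal A\ne\emptyset$ but $K$ misses the relative interior of $Z$. Then $K\cap Z$ lies in a supporting hyperplane $H$ of $Z$ that does not contain $Z$ [20, Theorem 11.6]. All members of $\mathcal A$ are carried by $g^{-1}(H)$, and replacing $\Xi$ by this set lowers $\dim Z$. After finitely many steps the Slater condition holds. The new support is a finite union of polytopes if $\Xi$ is one and $g$ is piecewise affine. It is semialgebraic if $\Xi$ and $g$ are.

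*Remark 2.2.* Without a condition on $\mathcal A$ there is no rate. Let $\Xi=[0,1]$, $c=0$ and $\Phi=\lceil\xi\rceil$, and let $\omega:(0,1]\to(0,1)$ be increasing with $\omega(0+)=0$. Let $\mu_s$ have mass $\omega(s)$ at $0$ and the remaining mass at $s$. For $\mathcal A=\{\mu_s\mid0<s\le1\}$ and $\mathcal B=\{\mu_s\mid\epsilon\le s\le1\}$, we have $D_H(\mathcal A,\mathcal B)\le\epsilon$ and $\varphi(\mathcal A)-\varphi(\mathcal B)=\omega(\epsilon)$.

## 3 Lipschitz Estimates for Fixed Technology Models

We now add the following assumptions. The first allows bounded mixed-integer first-stage sets, and under the second both $q$ and $h$ may still be random.

**(A3)** The sets $X$ and $\Xi$ are finite unions of polytopes.

**(A4)** The matrix $T$ does not depend on $\xi$.

To verify (2.3) under (A3), we may treat the polytopes of $X$ separately, so we take $X$ to be a polytope. Let $P$ range over the polytopes of $\Xi$ and $I$ over the subsets of $\{1,\dots,J\}$. For given $x$ and $\delta$, put

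$$S_{I,P}:=\{\eta\in P\mid a_j(x,\eta)\ge\delta,\ j\in I\}.$$

It suffices to find $\hat x\in X$ with $|\hat x-x|\le C\delta^p$ such that

$$\xi\in P,\quad a_j(\hat x,\xi)>0\ \ (j\in I)\quad\Longrightarrow\quad\operatorname{dist}(\xi,S_{I,P})\le C\delta^p.\tag{3.1}$$

Indeed, let $\tau(\xi)$ be the projection of $\xi$ onto $S_{I,P}$, where $P$ is the first polytope containing $\xi$ and $I=\{j\mid a_j(\hat x,\xi)>0\}$. This map is continuous on each of finitely many Borel sets, and it satisfies (2.3).

**Proposition 3.1.** *Assume (A1)–(A4). Then the correction property holds with $p=1$. Consequently, for every regular $\mathcal A$, all conclusions of Proposition 2.1 hold with $p=1$.*

*Proof.* For $I\ne\emptyset$ define

$$\sigma_{I,P}(y):=\max_{\eta\in P}\min_{j\in I}a_j(y,\eta),\qquad y\in\mathbb R^n.$$

By (A4), this is the finite value of a linear program in which $y$ enters only the right-hand side. By duality it is the minimum of finitely many affine functions of $y$. Let $\mathcal L$ collect these functions over all $I$ and $P$.

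For $\mathcal L'\subseteq\mathcal L$, put $X(\mathcal L')=\{y\in X\mid l(y)\le0,\ l\in\mathcal L'\}$. If this set is empty, then $\min_{y\in X}\max_{l\in\mathcal L'}l(y)>0$. Let $\delta$ be smaller than all these finitely many positive numbers.

Given $x\in X$, take $\mathcal L'=\{l\in\mathcal L\mid l(x)<\delta\}$. By the choice of $\delta$, the polytope $X(\mathcal L')$ is non-empty. Let $\hat x$ be the projection of $x$ onto it. Hoffman's theorem gives $|\hat x-x|\le C_1\delta$, with one constant for all $\mathcal L'$.

We check (3.1), which is trivial for $I=\emptyset$. For $I\neq\emptyset$, its hypothesis gives $\sigma_{I,P}(\hat x)>0$. So none of the affine functions defining $\sigma_{I,P}$ belongs to $\mathcal L'$. Hence $\sigma_{I,P}(x)\ge\delta$, that is, $S_{I,P}\ne\emptyset$. The point $\xi$ violates the inequalities defining $S_{I,P}$ by at most $\delta+\ell C_1\delta$. The matrix of these inequalities does not depend on $x$ or $\delta$, so Hoffman's theorem yields (3.1). □

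*Remark 3.1.* Under (A1)–(A4), the moment sets of Proposition 2.2(a) therefore satisfy

$$0\le\varphi(\mathcal A)-\varphi(\mathcal A')=O(\beta).$$

This bounds the error of the finite problems solved by [18, Algorithm 3]. The example in Section 1 shows that the order is attained. It also shows that the passage from $x$ to $\hat x$ is necessary: there the discretized optimum has true cost $2-\beta$, while the optimal value is $0$. The proof finds $\hat x$ by one projection onto a polytope, though that polytope may have very many inequalities.

*Remark 3.2.* Markov's inequality gives $D\le\mathcal W_r^{r/(r+1)}$. Hence, under the hypotheses of Proposition 3.1, (1.3) holds for the Wasserstein distance $\mathcal W_r$ with exponent $r/(r+1)$.

This exponent is also sharp. Take $\Xi=[0,1]$, $c=0$, $\Phi=\lceil\xi\rceil+1-\xi$ and $\mathcal A=\mathcal P(\Xi)$, so that $\varphi(\mathcal A)=2$. For $0<\epsilon\le1/2$, let $\mathcal B=\{\nu\mid\int\Phi\,d\nu\le2-\epsilon/2\}$. A measure with mass less than $\epsilon$ on $[0,\epsilon]$ belongs to $\mathcal B$. Any other measure is brought into $\mathcal B$ by moving mass $\epsilon$ from $[0,\epsilon]$ to $0$. The Hausdorff distance for $\mathcal W_r$ is thus at most $\epsilon^{(r+1)/r}$, while the optimal value falls by at least $\epsilon/2$.

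## 4 Hölder Estimates for Random Technology Models

When $T$ is random, the matrices defining $S_{I,P}$ depend on $x$ and their Hoffman constants may be unbounded. Instead, we let the margin decrease to zero in a penalty problem and control the derivative of its value. This requires two lemmas.

We use the following standard facts on semialgebraic sets [4, 7].

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- A semialgebraic family of non-empty sets has a semialgebraic selection.
- A semialgebraic function $u$ on $(0,t_0)$ has a convergent Puiseux expansion for small $t$. In particular, it is differentiable for small $t$, and it either vanishes for small $t$ or is asymptotic to a non-zero multiple of a power of $t$. If it is bounded, then $t\dot u(t)\to0$ as $t\downarrow 0$.

General effective Łojasiewicz inequalities such as [1] do not directly give the dependence on $N$ that we want. We therefore count critical points, in the manner of Nie and Ranestad [16] and Jeronimo, Perrucci and Tsigaridas [9]. The tool is the bihomogeneous Bézout theorem [15]: $n+m$ equations on $\mathbb C^n\times\mathbb C^m$ of bidegrees at most $(d_i,e_i)$ have no more isolated solutions than the coefficient of $\alpha^n\beta^m$ in $\prod_i(d_i\alpha+e_i\beta)$.

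**Lemma 4.1.** *Let $d\ge1$. Let $b_0,\dots,b_r$ be real polynomials in $(t,x,s)\in\mathbb R\times\mathbb R^n\times\mathbb R^{n+2}$, of degree at most $d$ in $x$ and affine in $s$. Let $v(t)$ be the supremum of $b_0$ over $(x,s)$, subject to one condition $b_i\ge0$ or $b_i>0$ for each $i\ge1$. Then there are finitely many non-zero polynomials in $(t,z)$, each of degree at most $B:=16(24d)^n$ in $z$, whose product vanishes at $(t,v(t))$ whenever $v(t)$ is finite.*

*Proof.* Write $\omega=(x,s)$. Add the coordinate functions $\pm\omega_k$ to the list of constraint polynomials, and consider the problem

$$\max_\omega\{b_0(t,\omega)+e\omega\mid b_i(t,\omega)\ge\epsilon_i\text{ for all }i\ge1\}\tag{4.1}$$

with real parameters $(t,\epsilon,e)$. Its feasible set is compact. Suppose it is non-empty, and let $A$ be the set of constraints active at a maximizer.

If the active gradients are linearly dependent, then $(t,\epsilon_A)$ is a critical value of the map $(t,\omega)\mapsto(t,b_A(t,\omega))$. By Sard's theorem the critical values form a semialgebraic null set. They therefore lie in the zero set of a non-zero polynomial.

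Otherwise $k:=|A|\le2n+2$ and Lagrange multipliers $\pi\in\mathbb R^k$ exist. Thus $(t,\epsilon_A,e)=\Theta_A(t,\omega,\pi)$, where

$$\Theta_A(t,\omega,\pi):=\big(t,\ b_A,\ -\nabla_\omega(b_0+\pi b_A)\big)$$

is a polynomial map between spaces of equal dimension. If its components are algebraically dependent, its image again lies in the zero set of a non-zero polynomial.

If they are independent, then $\mathbb C(t,\omega,\pi)$ is a finite extension of $\mathbb C(\Theta_A)$, whose degree is the number of points in a generic complex fiber. In such a fiber $t$ is fixed. With respect to the groups $x$ and $(s,\pi)$, the fiber is given by $k+n+2$ equations of bidegree at most $(d,1)$ and $n$ equations of bidegree at most $(d,2)$. By Bézout's theorem it has at most

$$d^n\,2^{k+n+2}\,3^n\le B$$

points. The objective $b_0+e\omega$, with $e$ replaced by the last block of $\Theta_A$, thus has degree at most $B$ over $\mathbb C(\Theta_A)$. Clearing denominators in its minimal polynomial gives a non-zero polynomial relation between $(t,\epsilon_A,e)$ and the optimal value $z$, of degree at most $B$ in $z$. Taking its real or imaginary part, we may assume it real.

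There are finitely many sets $A$. We have therefore found finitely many non-zero polynomials in $(t,\epsilon,e,z)$, of degree at most $B$ in $z$, whose product vanishes whenever $z$ is the finite value of (4.1).

Now remove the parameters one at a time, in this order:

1. let each $e_k\to0$;
2. let $\epsilon_i\uparrow0$ for each original weak inequality;
3. let $\epsilon_i\downarrow0$ for each original strict inequality;
4. let $\epsilon_i\to-\infty$ for each added bound.

At each step, fix the other parameters so that the limiting problem has a finite value. The values before the limit are then eventually finite and converge to it. In groups 1 and 2 this follows from compactness. In groups 3 and 4 it holds because the feasible sets increase to the limiting feasible set.

Before taking the limit, divide each polynomial by the lowest power of the parameter occurring in it, or by the highest power in group 4. Each polynomial then converges to a non-zero polynomial in the remaining variables, of degree at most $B$ in $z$. The product still vanishes at the limiting value. After the last step we obtain the assertion. □

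The next lemma shows that approximately stationary multipliers have small total mass. Let $X$ be a polytope and $\Xi$ a finite union of polytopes. For a non-empty face $F$ of one of these polytopes, possibly the polytope itself, let $\Pi_F$ be the orthogonal projection onto the linear space parallel to $F$. Note that $\nabla_\xi a_j$ is an affine function of $x$ alone, and $\nabla_xa_j$ is an affine function of $\xi$ alone.

For $0<t\le1$, a *configuration at level $t$* consists of a face $F_0$ of $X$, a point $x\in F_0$, and finitely many terms $(w_k,I_k,F_k,\eta^k,\lambda^k)$, $k\ge1$. The weights $w_k\ge0$ sum to one, $I_k\subseteq\{1,\dots,J\}$, and $F_k$ is a face of a polytope of $\Xi$. We require

$$\eta^k\in F_k,\qquad t/2\le a_j(x,\eta^k)\le t\quad(j\in I_k),\tag{4.2}$$

$$\lambda^k\in[0,1]^J,\qquad\lambda_j^k=0\quad(j\notin I_k),\qquad\Big\|\Pi_{F_k}\sum_j\lambda_j^k\nabla_\xi a_j(x)\Big\|_\infty\le t,\tag{4.3}$$

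$$\Big\|\Pi_{F_0}\sum_kw_k\sum_j\lambda_j^k\nabla_xa_j(\eta^k)\Big\|_\infty\le t.\tag{4.4}$$

The *mass* of the configuration is $\sum_kw_k\sum_j\lambda_j^k$. Configurations exist, since we may take $I_k=\emptyset$. Let $\gamma(t)\in[0,J]$ be the supremum of their masses.

**Lemma 4.2.** *There is a constant $C_0$ such that $\gamma(t)\le C_0t^p$ for $0<t\le1$, where $p=\frac1{16}(48N)^{-n}$.*

*Proof.* For fixed $x,t,I_k,F_k$, conditions (4.2) and (4.3) define a polytope for $\eta^k$ and a polytope for $\lambda^k$. The map

$$(\eta,\lambda)\mapsto\Big(\sum_j\lambda_j\nabla_xa_j(\eta),\ \sum_j\lambda_j\Big)\in\mathbb R^{n+1}$$

is affine in each argument. Each of its values is therefore a convex combination of its values at pairs of vertices. By Carathéodory's theorem, every attainable mass is attained with $n+2$ terms in which all $\eta^k$ and $\lambda^k$ are vertices. In particular $\gamma$ is semialgebraic, and by compactness the supremum is attained.

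We first show that $\gamma(t)\to0$. Select a maximizing configuration with $n+2$ terms semialgebraically in $t$. For small $t$, its faces and index sets are constant and its points are differentiable in $t$. For $j\in I_k$, the function $\alpha(t)=a_j(x(t),\eta^k(t))$ satisfies $1/2\le\alpha/t\le1$. Hence, for small $t$,

$$\dot\alpha=\frac\alpha t+t\,\frac d{dt}\Big(\frac\alpha t\Big)\ge\frac13.$$

Multiply by $w_k\lambda_j^k$ and sum over $j$ and $k$. The vector $\dot x$ is parallel to $F_0$, and $\dot\eta^k$ is parallel to $F_k$. The chain rule, (4.3) and (4.4) therefore give

$$\tfrac13\gamma(t)\le t\|\dot x(t)\|_1+t\sum_kw_k\|\dot\eta^k(t)\|_1.$$

The curves are bounded and semialgebraic, so the right-hand side tends to zero. Thus either $\gamma$ vanishes near zero, and we are done, or $\gamma(t)\sim c_0t^\theta$ with $c_0,\theta>0$.

It remains to show that $\theta\ge p$. The inequalities (4.2) for $\eta^k$ have coefficients and right-hand sides affine in $(x,t)$. By Cramer's rule, each vertex has the form $u_k/\Delta_k$ with $\Delta_k>0$, where $u_k$ and $\Delta_k$ come from a finite list of polynomials in $(x,t)$ of degree at most $N$.

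In (4.3), only $N$ pairs of inequalities involve $(x,t)$, and the two rows of each pair are opposite. A non-singular subsystem contains at most $N$ of these rows. Hence each vertex likewise has the form $u_k'/\Delta_k'$ with $\Delta_k'>0$ and degrees at most $N$.

Fix the faces, the index sets and these formulas for $k=1,\dots,n+2$, and substitute

$$\eta^k=u_k/\Delta_k,\qquad\lambda^k=u_k'/\Delta_k',\qquad w_k=s_k\Delta_k\Delta_k'.$$

The requirements on a configuration become $x\in F_0$, $\Delta_k>0$, $\Delta_k'>0$, $s_k\ge0$ and $\sum_ks_k\Delta_k\Delta_k'=1$, together with (4.2)–(4.4). After clearing denominators, (4.2) and (4.3) have degree at most $N+1$ in $x$. In (4.4) and in the mass, the denominators cancel, leaving expressions that are linear in $s$ and of degree at most $2N$ in $x$.

Thus $\gamma$ is the maximum of finitely many functions of the kind considered in Lemma 4.1, with $d=2N$. Some non-zero polynomial, of degree at most $16(48N)^n=1/p$ in $z$, therefore vanishes at $(t,\gamma(t))$ along a sequence $t\downarrow0$. Two distinct monomials $t^iz^j$ and $t^{i'}z^{j'}$ of it must have the same order, so that $i+j\theta=i'+j'\theta$. Hence $\theta$ is a positive fraction with denominator at most $1/p$, and $\theta\ge p$. □

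Differentiating along a semialgebraic curve of extremal points, as we did above, is an idea familiar from Kurdyka's proof of the gradient inequality [11].

**Proposition 4.1.** *Assume (A1)–(A3). Then the correction property holds with*

$$p=\frac1{16\,(48N)^n}.$$

*Consequently, for every regular $\mathcal A$, all conclusions of Proposition 2.1 hold with this exponent.*

*Proof.* As in Section 3, let $X$ be a polytope. Fix $x\in X$ and $0<\delta\le1/2$. For $y\in\mathbb R^n$ and $t>0$ put

$$d_{I,P}(\eta):=\min\{\tfrac14,\operatorname{dist}(\eta,S_{I,P})\},\qquad\lambda_j(y,\eta,t):=\max\{0,\,1-a_j(y,\eta)/t\},$$

where the distance to the empty set is infinite. Let $G(y,t)$ be the maximum of all the functions

$$v\cdot(y-x)\quad(|v|\le1),\qquad\qquad d_{I,P}(\eta)-\sum_{j\in I}\lambda_j(y,\eta,t)^2\quad(I,\ P,\ \eta\in P).\tag{4.5}$$

This family has a compact index set. Its members and their gradients in $(y,t)$ are jointly continuous in $(y,t)$ and the index. Thus $\bar G(t):=\min_{y\in X}G(y,t)$ is locally Lipschitz on $(0,\infty)$. It is non-negative because $G(y,t)\ge|y-x|$.

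We have $G(x,2\delta)=0$. Indeed, if $\eta\in S_{I,P}$, then $d_{I,P}(\eta)=0$. If $\eta\in P\setminus S_{I,P}$, then $\lambda_j(x,\eta,2\delta)>1/2$ for some $j\in I$. Hence $\bar G(2\delta)=0$.

We claim that at every point $t\in(0,2\delta)$ of differentiability,

$$-\bar G'(t)\le2\gamma(t)/t.\tag{4.6}$$

Let $y$ minimize $G(\cdot,t)$ on $X$, and let $F_0$ be the face of $X$ containing $y$ in its relative interior. For $u$ parallel to $F_0$, $s\in\mathbb R$ and small $\epsilon\ge0$, we have $G(y+\epsilon u,t+\epsilon s)\ge\bar G(t+\epsilon s)$, with equality at $\epsilon=0$. By Danskin's theorem [6], the directional derivative of $G$ is the maximum of those of the active functions $\psi$ in (4.5). So

$$\max_{\psi\text{ active}}\big(\nabla_y\psi\cdot u+s\,\partial_t\psi\big)\ge s\,\bar G'(t).$$

By separation, there are finitely many active functions $\psi_k$ and convex weights $w_k$ with

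$$\sum_kw_k\,\Pi_{F_0}\nabla_y\psi_k=0,\qquad\sum_kw_k\,\partial_t\psi_k=\bar G'(t).\tag{4.7}$$

We build a configuration at level $t$ with base point $y$. If $\psi_k$ is of the first kind in (4.5), take $\lambda^k=0$, $I_k=\emptyset$, and any $F_k$ and $\eta^k\in F_k$.

If $\psi_k$ is of the second kind, with index $(I,P,\eta^k)$, put $\lambda_j^k=\lambda_j(y,\eta^k,t)$ for $j\in I$ and $\lambda^k_j=0$ otherwise. Let $I_k$ be the support of $\lambda^k$, and let $F_k$ be the face of $P$ containing $\eta^k$ in its relative interior. Since $\psi_k=G(y,t)\ge0$, we have $\sum_j(\lambda_j^k)^2\le1/4$. For $j\in I_k$ it follows that $a_j(y,\eta^k)=t(1-\lambda^k_j)\in[t/2,t]$, which is (4.2).

Moreover, $\eta^k$ maximizes the second expression in (4.5) over $P$, and $d_{I,P}$ is 1-Lipschitz. The derivative of $\sum_{j\in I}\lambda_j^2$ in any unit direction parallel to $F_k$ is therefore at most one in absolute value. That is,

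$$\Big|\frac2t\,\Pi_{F_k}\sum_j\lambda_j^k\nabla_\xi a_j(y)\Big|\le1,$$

which gives (4.3).

For functions of the second kind,

$$\nabla_y\psi_k=\frac2t\sum_j\lambda_j^k\nabla_xa_j(\eta^k),\qquad-\partial_t\psi_k=\frac2{t^2}\sum_j\lambda_j^ka_j(y,\eta^k)\le\frac2t\sum_j\lambda_j^k.$$

For functions of the first kind, $|\nabla_y\psi_k|\le1$ and $\partial_t\psi_k=0$. The first equation of (4.7) now gives (4.4), so we have a configuration. The second equation gives (4.6).

Integrating (4.6) and using Lemma 4.2, we obtain for $0<t\le2\delta$

$$\bar G(t)\le\int_t^{2\delta}\frac{2\gamma(s)}s\,ds\le\frac{2C_0}p(2\delta)^p=:r.$$

The constant $C_0$ does not depend on $x$ or $\delta$. Take $\delta$ so small that $r<1/4$. Choose $t_i\downarrow0$ and minimizers $y_i$ of $G(\cdot,t_i)$ that converge to some $\hat x\in X$. Then $|\hat x-x|\le r$.

Suppose that $\xi\in P$ and $a_j(\hat x,\xi)>0$ for all $j\in I$. Then $\lambda_j(y_i,\xi,t_i)=0$ for $j\in I$ and large $i$. Hence $d_{I,P}(\xi)\le G(y_i,t_i)\le r<1/4$, and so $\operatorname{dist}(\xi,S_{I,P})\le r$. This is (3.1). □

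The exponent has the right form. To show this, we realize in a recourse model the chain of repeated powers familiar from examples on Łojasiewicz exponents [1, 10].

**Proposition 4.2.** *Let $n,N\ge1$, $E:=N(N+1)^{n-1}$, $\Xi=[0,1]^N$ and $\mathcal A=\mathcal P(\Xi)$, which is regular. There are models with complete pure integer recourse, satisfying (A1)–(A3), with the following properties.*

*(a) In the first, $X=[0,1]^n$, and the set $\mathcal B$ of all measures on the uniform grid of mesh $\beta$ satisfies*

$$D_H(\mathcal A,\mathcal B)\le\sqrt N\beta,\qquad\varphi(\mathcal A)-\varphi(\mathcal B)\ge\beta^{1/E}.$$

*Hence (1.3) fails for every $p>1/E$.*

*(b) In the second, there are $n+1$ first-stage variables, and every set $\Xi'\subseteq\Xi$ of $S\ge1$ scenarios satisfies*

$$\varphi(\mathcal A)-\varphi(\mathcal P(\Xi'))\ge(2S+2)^{-1/E}.$$

*Proof.* Put $\xi_0:=1$, and let $x\in[0,1]^n$ and $u\in[0,1/2]$. Define subsets of $\Xi$ by

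$$U_i:\quad\xi_k<x_i\xi_{k-1}\ \ (1\le k\le N),\qquad x_{i+1}<x_i\xi_N\qquad(1\le i<n),$$

$$U_n:\quad\xi_k<x_n\xi_{k-1}\ \ (1\le k<N),\qquad0<\xi_N-u<x_n\xi_{N-1}.$$

Let the first-stage cost be $-x_1$, and let $\Phi=2\sum_i\mathbf 1\{\xi\in U_i\}$.

This is a model of the required kind. Each $U_i$ is given by conditions $b_1>0,\dots,b_m>0$, where each $b_j$ is at most $2$ and is affine in $(x,u)$ and in $\xi$ separately. Its indicator equals

$$\min\Big\{y_0\ \Big|\ 2y_j\ge b_j\ (1\le j\le m),\quad y_0-\sum_{j=1}^my_j\ge1-m,\quad y\in\mathbb Z_+^{m+1}\Big\}.$$

This program is feasible and bounded for every right-hand side, and $\Phi$ is the value of a direct sum of such programs.

For $i<n$, the set $U_i$ is non-empty exactly when $x_{i+1}<x_i^{N+1}$. Necessity follows from $\xi_k\le x_i^k$. For sufficiency, take $\xi_k=s^k$ with $s$ slightly below $x_i$. Similarly,

$$U_n\subseteq\{u<\xi_N<u+x_n^N\}.$$

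If $x_n>0$, then $U_n$ contains the point with $\xi_k=(x_n/2)^k$ for $k<N$ and $\xi_N=u+(x_n/2)^N$.

At $x=0$ all the $U_i$ are empty, and the cost is $0$. If $x\ne0$ and $i$ is the last index with $x_i>0$, then $U_i\ne\emptyset$, so the worst-case cost is at least $1$. Thus $\varphi(\mathcal A)=0$, whether $u$ is fixed or is a decision variable.

Now suppose that $0<\beta\le1$ and that $\Xi'$ has no point with $u<\xi_N<u+\beta$. Choose $x_n=\beta^{1/N}$ and $x_i=x_{i+1}^{1/(N+1)}$ for $i<n$. Then $\Phi$ vanishes on $\Xi'$, and so

$$\varphi(\mathcal P(\Xi'))\le-x_1=-\beta^{1/E}.$$

For (a), fix $u=0$. The bound on $D_H$ follows by rounding to the grid. For (b), let $u$ be a first-stage variable and put $\beta=1/(2S+2)$. At least one of the $S+1$ intervals $(j\beta,(j+1)\beta)$, $0\le j\le S$, contains the last coordinate of no scenario. Take $u=j\beta$ for that interval. □

*Remark 4.1.* By (b), accuracy $\epsilon$ may require $\frac12\epsilon^{-E}-1$ scenarios, however they are placed. Even with a single random parameter and $\epsilon=1/2$, this number is doubly exponential in $n$. Conversely, under (A1)–(A3), Proposition 4.1 gives the discretization error $O(\beta^p)$, with $p=\frac1{16}(48N)^{-n}$, for the moment sets of Proposition 2.2(a).

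Our last result covers curved sets, such as ellipsoidal supports.

**Proposition 4.3.** *Assume (A1)–(A2), and let $X$ and $\Xi$ be semialgebraic. Then the correction property holds with some $p\in(0,1]$. Consequently, for every regular $\mathcal A$, all conclusions of Proposition 2.1 hold with this exponent.*

*Proof.* Let $r(\delta)$ be the infimum of the $r>0$ for which the following is true. For every $x\in X$ there is $\hat x\in X$ with $|\hat x-x|\le r$ such that, for every $\xi\in\Xi$, some $\eta\in\Xi$ with $|\eta-\xi|\le r$ satisfies $a_j(x,\eta)\ge\delta$ for all $j$ with $a_j(\hat x,\xi)>0$.

Fix $r>0$ and $\hat x\in X$. Partition $\Xi$ according to the index set $\{j\mid a_j(\hat x,\xi)>0\}$, and choose a finite $r$-net inside each class. By continuity, there are $\delta(\hat x)>0$ and an open ball about $\hat x$, of radius at most $r$, on which $a_j(\cdot,\eta)\ge\delta(\hat x)$ for every net point $\eta$ and every $j$ with $a_j(\hat x,\eta)>0$. Finitely many of these balls cover $X$. Hence $r(\delta)\le r$ for small $\delta$, and so $r(\delta)\to0$.

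The function $r(\cdot)$ is semialgebraic. Therefore $r(\delta)+\delta\le C\delta^p$ for small $\delta$, with some $p\in(0,1]$. Use the defining statement with radius $r(\delta)+\delta$, and let $\tau$ be a semialgebraic selection of $\eta$ as a function of $\xi$. This gives (2.3). □

*Remark 4.2.* Here the exponent must depend on the sets, even if $T$ is fixed. Take $X=\{x\in[0,1]^2\mid x_2\ge x_1^k\}$, $\Xi=[0,1]$, $\mathcal A=\mathcal P(\Xi)$ and total cost $-x_1+2\cdot\mathbf 1\{0<\xi<x_2\}$. Then $\varphi(\mathcal A)=0$, while the grid of mesh $\beta$ gives the value $-\beta^{1/k}$.

## 5 Conclusions

For mixed-integer recourse models on compact semialgebraic sets, with a rational recourse matrix and finite second-stage values, the continuity hypothesis in the estimate of Riis and Andersen can be replaced by regularity of the set of distributions (Propositions 2.1 and 4.3). Regularity holds for Wasserstein balls of finite order and positive radius, and for Lipschitz moment conditions under a Slater condition (Proposition 2.2).

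When the first-stage set and the support are finite unions of polytopes, the rate is governed by the technology matrix. If it is fixed, the estimate is linear in the Prokhorov–Hausdorff distance (Proposition 3.1). If it is random, the best exponent valid for all models lies between $\frac1{16}(48N)^{-n}$ and $N^{-n}$ (Propositions 4.1 and 4.2). In both cases, a solution of the perturbed problem may itself be poor for the original problem, but it is close to a nearly optimal decision. The multiplicative constants depend on the data, and we have not estimated them.
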